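# A Short Proof of the Co-Training Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Mitchell showed that when the two views of an example are independent given its label, a weakly-useful predictor on one view can be boosted to any accuracy from unlabeled data, provided the concept class on the other view is learnable with classification noise. We give a simpler proof of this theorem under the same hypotheses. We add a uniform random number to each weak prediction and sort the sample by the result. One of the cuts of the sorted list labels the sample with *exactly* uniform classification noise, so it is enough to run the learner on every cut and keep the hypothesis having the largest covariance with the weak predictor. The proof needs no intermediate noise model and no case analysis, and the only outside result it uses is Hoeffding's inequality.

## 1 INTRODUCTION

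Labels are often the costly part of a learning problem, while the examples themselves may come with two descriptions for free. A web page, for instance, is described both by its own text and by the text of the links leading to it. Suppose we have a crude rule for the links: a page reached through the word "syllabus" is somewhat more likely than average to belong to a course. We could let this rule label a large collection of pages, and then train a classifier on the text of those pages. Can that classifier become much more accurate than the rule that taught it?

The main theorem of Blum and Mitchell [4, Theorem 1] says that it can, if the two descriptions are independent given the true label and the learner tolerates random classification noise. The difficulty is that such a learner expects the same rate of mistakes on positive and negative examples. A crude rule may be wrong on nearly all of the positives and almost none of the negatives, and without labels neither rate can be measured directly. Blum and Mitchell therefore introduce a noise model with two rates, reduce it to the standard model for known and then for unknown rates, and finally reduce co-training to it.

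Our purpose is to give a direct argument. We use the weak rule to *rank* the sample, after a random perturbation. The two unknown rates then matter only through the place where the ranking should be cut, and we can try every place. Section 2 gives the definitions and Section 3 compares the argument with earlier ones. The whole proof is in Section 4.

## 2 THE FORMAL SETTING

An example is a pair $x=(x_1,x_2)$ of description length $n$, drawn from a distribution $\mathcal D$ on $X_1\times X_2$. There are concept classes $C_1,C_2$ and $\{0,1\}$-valued targets $f_1\in C_1$, $f_2\in C_2$ such that $f_1(x_1)=f_2(x_2)$ with probability one. This common value is the label $f(x)$. For a hypothesis $g:X_2\to\{0,1\}$, write
$$\mathrm{err}(g)=\Pr_{\mathcal D}[g(x_2)\ne f_2(x_2)].$$
To learn $(C_1,C_2)$ in the co-training model is to find, with probability at least $1-\delta$, a classifier that disagrees with $f$ on at most an $\epsilon$ fraction of $\mathcal D$. The time must be polynomial in $n$, the size of the target, $1/\epsilon$ and $1/\delta$. As in [4], the classifier we find reads only the second view.

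The class $C_2$ is *learnable with classification noise* [1] if some algorithm $A$ does the following for every target in $C_2$ and every distribution on $X_2$. It is given $\tau,\delta'>0$ and $\eta_0<1/2$, and independent examples whose labels have been flipped independently at some rate $\eta\le\eta_0$. With probability at least $1-\delta'$, it returns a hypothesis of error at most $\tau$. Its time is polynomial in $n$, the size of the target, $1/\tau$, $1/\delta'$ and $1/(1-2\eta_0)$. As usual, we run $A$ and its hypotheses under their time bounds, with default output $0$, so that the bounds hold on arbitrary data.

## 3 THE MAIN IDEA AND RELATION TO OTHER PROOFS

The plan of making $m+1$ relabelings of $m$ examples, learning from each, and choosing among the results on fresh data is due to Blum and Mitchell. What we change is how the relabelings are made and how the choice is justified.

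**Relabeling.** The proof in [4] obtains two noise rates from Bayes' rule and equalizes them by flipping labels on one side. One must determine which side, and solve for the flipping probability. Since the rates are unknown, a second argument then expresses this random procedure as a mixture of experiments that each flip a fixed number of positive labels or a fixed number of negative labels. One-sided flipping is also used by Blum and Kalai [3], and Heinecke and Reyzin [8] adopt it as the simplest route to their bound for asymmetric noise. Ralaivola, Denis and Magnan [13] prove a broader equivalence of uniform, class-conditional and constant-partition noise.

In our proof, the probability of a positive label is a linear function of one threshold, so the right threshold is a midpoint. The sample that this threshold produces is itself on the list of those we try. Thus there are no cases, no equation to solve, and no mixture or approximation argument.

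**Choosing.** The test in [4] is a sum of two conditional error probabilities on noisy labels. Its analysis has three parts: an identity relating it to the same sum on true labels, the estimation of conditional probabilities, and a conversion to ordinary error using the class proportions. Menon et al. [11] develop this noise immunity of "balanced error" further. The peer loss of Liu and Guo [10], which has its roots in peer prediction [5], replaces the conditional probabilities by a plain average over matched and mismatched pairs. Its analysis also passes through a noise-invariance identity.

We use an average of the same kind, and in expectation all of these tests are affine functions of one another. We do without the identity and the conversion by comparing the test with ordinary error one point at a time, as in the textbook formula for excess risk over the Bayes classifier [7, Chapter 2].

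Two other ingredients have a history. Adding uniform noise before thresholding is the classical device of dithering [14], and the midpoint threshold appears in the cost-sensitive method of Natarajan et al. [12] for known noise rates. Our contribution is the sorting reduction, which we have not seen elsewhere, and the short proof that results. Other analyses of co-training address different statements: Dasgupta, Littman and McAllester [6] bound generalization error through agreement between views, and Balcan, Blum and Yang [2] weaken independence to expansion under different assumptions on the learners.

## 4 BOOSTING A WEAK PREDICTOR BY SORTING

The *conditional independence* assumption is that $x_1$ and $x_2$ are independent given $f(x)$. A function $h:X_1\to\{0,1\}$ is a *weakly-useful predictor* if

1. $\Pr[h(x_1)=1]\ge\gamma$, and
2. $\Pr[f(x)=1\mid h(x_1)=1]\ge\Pr[f(x)=1]+\gamma$,

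for some $\gamma\ge 1/\mathrm{poly}(n)$. Both conditions survive a decrease in $\gamma$, so we take $\gamma$ to be this inverse polynomial bound. Nothing else about $h$ or $\mathcal D$ is known to the algorithm.

**Theorem 1 (Blum and Mitchell).** *Suppose that $C_2$ is learnable with classification noise and that conditional independence holds. Then unlabeled examples and a weakly-useful predictor $h(x_1)$ suffice to learn $(C_1,C_2)$ in the co-training model.*

The algorithm is in Table 1. It runs the learner $A$ for $C_2$ with
$$\tau=\gamma^2\epsilon/3,\qquad \delta'=\delta/2,\qquad \eta_0=(1-\gamma^2)/2 .$$
Let $m$ be a polynomial bound on the number of examples $A$ then uses, and let $N=\lceil 2\tau^{-2}\ln(4(m+1)/\delta)\rceil$.

---

Given: the predictor $h$, the learner $A$, and unlabeled examples from $\mathcal D$.

1. Draw $m$ examples. Give each the *key* $h(x_1)+u$, with a fresh $u$ uniform in $[-1,1]$.
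2. For $k=0,\dots,m$, label the $k$ examples with the largest keys positive and the rest negative. Run $A$ on their second views with these labels, obtaining $g_k$.
3. Draw $N$ fresh pairs $(x,x')$ of independent examples. Output the $g_k$ with the largest average of $\big(h(x_1)-h(x_1')\big)\,g_k(x_2)$.

**Table 1:** The algorithm. Every run of $A$ uses the same random bits and receives the examples in the order in which they were drawn.¹

---

The hypotheses on $h$ and $\mathcal D$ enter only through the following lemma. Let
$$c=\Pr[h(x_1)=1],\qquad \mu(x_2)=\Pr[h(x_1)=1\mid x_2].$$

**Lemma 1.** *The function $\mu$ has one value $a$ on positive examples and one value $b$ on negative examples, and both $a-c$ and $c-b$ lie in $[\gamma^2,1]$.*

**Proof.** The first claim follows from conditional independence. Let $p=\Pr[f=1]$. Since $c=pa+(1-p)b$,
$$(1-p)(c-b)\;=\;p(a-c)\;=\;c\,\big(\Pr[f=1\mid h=1]-p\big)\;\ge\;\gamma^2. \tag{1}$$
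The second claim follows because $a,b,c,p\in[0,1]$. ∎

**Proof of Theorem 1.** The algorithm runs in polynomial time and uses no labels. We show that some $g_k$ is accurate, and then that the output is.

*Some cut is right.* Let $t=(a+b)/2$. Give an example the label $y=1$ if its key exceeds $t$, and $y=0$ otherwise. Since $t-h(x_1)\in[-1,1]$, we have $\Pr[y=1\mid x]=(1+h(x_1)-t)/2$. Averaging over $x_1$ given $x_2$,
$$\Pr[y=1\mid x_2]\;=\;\frac{1+\mu(x_2)-t}{2}\;=\;\frac12\pm\frac{a-b}{4},$$
with the plus sign on positive examples and the minus sign on negative ones. So the $m$ independent pairs $(x_2,y)$ are examples of $f_2$ with classification noise of rate $\frac12-\frac{a-b}{4}\le\eta_0$. On this sample, $A$ returns a hypothesis $g^*$ with $\mathrm{err}(g^*)\le\tau$, except with probability $\delta/2$. Step 2 performs this very run when $k$ is the number of keys above $t$. Hence $g^*$ is always one of the $g_k$.

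*The test finds a good hypothesis.* For a fixed $g$, the quantity averaged in Step 3 has mean
$$S(g)=\mathbf E\big[(\mu(x_2)-c)\,g(x_2)\big].$$
The product $(\mu-c)(f_2-g)$ is $0$ where $g$ is correct, $a-c$ on a false negative, and $c-b$ on a false positive. Taking expectations and using Lemma 1,
$$\gamma^2\,\mathrm{err}(g)\;\le\;S(f_2)-S(g)\;\le\;\mathrm{err}(g). \tag{2}$$
By Hoeffding's inequality [9], an average of $N$ independent variables in $[-1,1]$ differs from its mean by more than $\tau$ with probability at most $2e^{-N\tau^2/2}$. The pairs in Step 3 are independent of the $g_k$, so all $m+1$ averages are within $\tau$ of their means, except with probability $\delta/2$. In that case the output $\hat g$ has $S(\hat g)\ge S(g^*)-2\tau$. Therefore, by (2), with probability at least $1-\delta$,
$$\gamma^2\,\mathrm{err}(\hat g)\;\le\;S(f_2)-S(\hat g)\;\le\;S(f_2)-S(g^*)+2\tau\;\le\;3\tau\;=\;\gamma^2\epsilon. \qquad ∎$$

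The algorithm never alters the distribution of $x_2$, and its output is one of the hypotheses of $A$. So the proof also applies to a learner that works only for the given distribution of $x_2$, and it preserves proper learning.

¹ Only the order of the keys is used, so finitely many random bits suffice. Two of the keys agree in their first $L$ binary places after the point with probability at most $m^2 2^{-L}$, and otherwise truncation there preserves the order. Taking $L=\lceil\log_2(m^2/\delta)\rceil$ adds at most $\delta$ to the failure probability, which is absorbed by halving $\delta$ at the start.

### 4.1 WEAKER ASSUMPTIONS

Blum and Mitchell go on to allow the two targets to disagree. The proof above already covers this, because it makes no use of $f_1$.

**Theorem 2.** *Let $C_2$ be learnable with classification noise, let $f_2\in C_2$, and let $\mathcal D$ be any distribution on $X_1\times X_2$. Suppose that $\mu(x_2)$ depends only on $f_2(x_2)$, and that $\mathrm{Cov}(h(x_1),f_2(x_2))\ge\gamma^2$. Then with probability at least $1-\delta$, the algorithm of Table 1 outputs $\hat g$ with $\mathrm{err}(\hat g)\le\epsilon$.*

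**Proof.** With $f_2$ in place of $f$, the quantity $p(a-c)$ in (1) is this covariance. So Lemma 1 holds, and the rest of the proof is unchanged. ∎

In the relaxed model of [4, Section 5.1], the pair $(f_1(x_1),f_2(x_2))$ equals $(i,j)$ with probability $p_{ij}$. The views are then drawn independently, each from a distribution that depends only on its own label. Let $\alpha=\Pr[h=0\mid f_1=1]$ and $\beta=\Pr[h=1\mid f_1=0]$. Then
$$\mu(x_2)=\beta+(1-\alpha-\beta)\Pr[f_1(x_1)=1\mid f_2(x_2)],$$
which depends only on $f_2(x_2)$, and
$$\mathrm{Cov}(h,f_2)=(1-\alpha-\beta)\,\mathrm{Cov}(f_1,f_2)=(1-\alpha-\beta)(p_{11}p_{00}-p_{01}p_{10}).$$
Theorem 2 therefore gives a polynomial-time algorithm whenever both factors are at least $1/\mathrm{poly}(n)$, as they are in [4].

Their lemma on learning with two noise rates $\alpha,\beta$ also becomes a consequence. Take $x_1$ to be the noisy label and $h$ to be the identity. The covariance is then $p(1-p)(1-\alpha-\beta)$, and any positive lower bound on it can serve as $\gamma^2$.

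## 5 CONCLUSIONS AND OPEN QUESTIONS

The co-training theorem follows from the fact that $\Pr[h=1\mid x_2]$ takes two values, one on each side of its mean. Cutting the perturbed predictions halfway between these values gives uniform noise. Subtracting the mean gives a test that charges at least $\gamma^2$ for every mistake.

The search over cuts cannot be replaced by a fixed rule for relabeling the predictions. Any rule that tosses a coin with bias determined by $h(x_1)$ gives $\Pr[y=1\mid x_2]=r+s\mu(x_2)$ for some $r$ and $s$. This is uniform noise of rate below $1/2$ only if $s>0$ and $2r+s(a+b)=1$, so the rule suits just one value of $a+b$. The distribution of $h$ does not reveal that value: $(p,a,b)=(\frac12,\frac34,\frac14)$ and $(\frac13,1,\frac14)$ both give $c=\frac12$. We do not know how short the search can be made. In particular, we leave open whether a number of calls to $A$ that is logarithmic in $m$ suffices for an arbitrary noise-tolerant learner.
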